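# On the simultaneous steering of gradient flow dynamics for low-rank matrix approximation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study several runs of the gradient flow for rank-$r$ approximation that start from different initial conditions and see the same time-varying matrix. We ask whether the history of this matrix can decide, separately for each run, which global minimizer is reached. If many runs share an imbalance that is a multiple of the identity, it cannot, because the regions of attraction remain linearly separable in the minors of the initial condition. In contrast, consider any finite number of runs, no two of which differ by an orthogonal transformation of the factors or have scalar imbalances of equal magnitude. We prove that one piecewise constant matrix makes them converge to arbitrarily prescribed minimizers on their invariant manifolds. We also determine all conservation laws that couple different runs.**

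## I. Introduction

Factorized models are often trained on a sequence of tasks, and training is often repeated from several initial conditions. Such models have many global minimizers, and the one that is reached depends on both the initialization and the history of the data. Low-rank matrix approximation is a basic setting in which to compare these two influences.

For rank-one approximation of a fixed matrix, Mohammadi, Razaviyayn, and Jovanović [1] found the regions of attraction. They reduced the flow to a symmetric problem on each level set of $x^Tx-y^Ty$ and showed that a hyperplane decides between the two minimizers on that set. For rank $r$, the conserved quantity is the *imbalance* $X^TX-Y^TY$ [2]. When it is *scalar*, that is, a multiple of the identity, the reduction persists and leads to a Riccati equation [3], [4]. In certain configurations, scalar imbalance is also necessary for the product $XY^T$ to follow a gradient flow in an intrinsic metric [5]. A single full-rank run has no data-independent conservation law besides the imbalance [6], and for $r\ge2$ the imbalance leaves a continuum of possible minimizers [7].

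These results concern one run. We ask what remains of the hyperplane of [1] when the matrix changes for a while before it settles. Can one history send several runs to independently chosen minimizers, or do the common data tie their outcomes together? For the unfactorized flow $\dot P=M(t)-P$, the difference between two runs does not depend on $M$ at all.

This is a problem of ensemble control, with the matrix as the input. Lie algebraic methods have been developed for parameterized families of systems [8] and for finite sets of points moved by driftless systems [9], [10]. In machine teaching, common data have been used to drive several learners with convex losses toward a common target [11]. Our system has prescribed vector fields and a dissipative drift, and it need not be controllable even when the Lie algebra rank condition holds. To our knowledge, neither its joint conservation laws nor its attainable outcomes have been determined.

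We obtain two main results. Theorem 2 extends the classification in [6], in the low-rank regime, from one run to any number of runs. Additional laws occur only among runs with scalar imbalances of equal magnitude. Theorem 3 shows that, in the absence of such pairs, every assignment of minimizers is realized exactly by some history. For $r\geq 2$, this includes arbitrarily many runs on a single invariant manifold. The proofs adapt two known ideas: generating polynomial multipliers by Lie brackets [8], and canceling unwanted terms by symmetry [12].

Section II formulates the problem. Section III treats scalar imbalances, for which the hyperplane survives. Section IV treats general imbalances and proves the main results. Section V discusses their limitations.

## II. Problem formulation

### A. Rank-$r$ matrix approximation problem

Let $1\le r<n\le m$ and $N:=m+n$. For $M\in\mathbb R^{m\times n}$, consider

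$$\underset{X\in\mathbb R^{m\times r},\;Y\in\mathbb R^{n\times r}}{\text{minimize}}\quad \tfrac12\|XY^T-M\|_F^2 \tag{P}$$

and its gradient flow

$$\dot X=(M-XY^T)Y,\qquad \dot Y=(M-XY^T)^TX. \tag{GD}$$

Define

$$Z:=\begin{bmatrix}X\\Y\end{bmatrix},\qquad J:=\begin{bmatrix}I_m&0\\0&-I_n\end{bmatrix},\qquad \hat M:=\begin{bmatrix}0&M\\M^T&0\end{bmatrix}.$$

Solutions exist for all $t\ge0$. They preserve the imbalance $Z^TJZ$ and the rank of $Z$. Hence, for every symmetric $B$, the set

$$\mathcal S_B:=\{Z\in\mathbb R^{N\times r}\mid Z^TJZ=B,\ \operatorname{rank}Z=r\}$$

is invariant for all $M$. We write $O(m,n)$ for the group of matrices with $g^TJg=J$, and $\mathfrak{so}(m,n)$ for its Lie algebra.

*Lemma 1:* The set $\mathcal S_B$ is a connected analytic manifold whose tangent space at $Z$ is $\mathfrak{so}(m,n)Z$. For each $Z\in\mathcal S_B$, there is $H\in\mathbb R^{N\times r}$ with $H^TJH=0$ and $Z^TH=I$.

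*Proof:* By Witt's extension theorem, $O(m,n)$ acts transitively on $\mathcal S_B$, which gives the tangent space. The set contains the point

$$X=\begin{bmatrix}I+B/4\\0\end{bmatrix},\qquad Y=\begin{bmatrix}I-B/4\\0\end{bmatrix}. \tag{1}$$

This point is fixed by sign changes of the last rows of $X$ and $Y$. These sign changes meet all four components of $O(m,n)$, so $\mathcal S_B$ is connected. At (1), take $H=\frac12[\,I\ \ 0\ \ I\ \ 0\,]^T$. At the image of (1) under $g$, take $g^{-T}H$. ■

A *schedule* is a piecewise constant matrix $M(t)$ with finitely many switches. We denote its final value by $M^\star$.

*Assumption 1:* The singular values of $M^\star$ satisfy $\sigma_r>\sigma_{r+1}$.

We use coordinates in which $M^\star$ is diagonal with entries $\sigma_1\ge\sigma_2\ge\cdots$. At a minimizer for $M^\star$, the top $r\times r$ block of $X$ is invertible. We call the sign of its determinant the *sign* of the minimizer. For a given schedule, $\mathcal R^\pm\subset\mathcal S_B$ are the sets of initial conditions that converge to a minimizer of sign $\pm$. For $r=1$ and a constant schedule, these are the regions of attraction in [1].

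### B. Several runs with a common input

Fix imbalances $B_1,\dots,B_k$. The state of $k$ runs is

$$\mathbf Z=(Z_1,\dots,Z_k)\in\mathcal Q:=\mathcal S_{B_1}\times\cdots\times\mathcal S_{B_k}.$$

We call $\mathbf Z$ *separated* if the matrices $Z_iZ_i^T$ are pairwise distinct. If it is not, then $Z_j=Z_iO$ for some $i\ne j$ and some orthogonal $O$. This relation persists under every schedule, so separation is necessary for independent steering.

For $E\in\mathfrak{so}(m,n)$ and symmetric $A\in\mathbb R^{N\times N}$, define tangent vector fields on $\mathcal S_B$ by

$$L_E(Z):=EZ,\qquad V_A(Z):=\tfrac12\left(JAZB-ZZ^TAZ\right).$$

They act on $\mathcal Q$ componentwise. The vector field of (GD) is $F_M=L_{\hat M}+V_I$.

Let $\mathfrak L$ be the Lie algebra generated by all $F_M$, with the convention $[f,g]=Dg[f]-Df[g]$, and let $\mathfrak L(\mathbf Z)$ be its space of values at $\mathbf Z$. A *joint conservation law* is a smooth function on an open subset of $\mathcal Q$ whose derivative along every $F_M$ vanishes. Equivalently, its differential annihilates $\mathfrak L(\mathbf Z)$ at each point.

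*Lemma 2:* The algebra $\mathfrak L$ contains all $L_E$ and all $V_A$.

*Proof:* It contains $F_M-F_0=L_{\hat M}$, and the matrices $\hat M$ generate $\mathfrak{so}(m,n)$. For $g\in O(m,n)$, we have $g^{-1}V_A(gZ)=V_{g^TAg}(Z)$. Differentiating in $g$ gives

$$[L_E,V_A]=V_{E^TA+AE}. \tag{2}$$

Thus $\{A\mid V_A\in\mathfrak L\}$ is an $\mathfrak{so}(m,n)$-module. It contains $J$ because $V_J=0$, and it contains $I$ because $V_I=F_0$. The symmetric matrices modulo $\mathbb RJ$ form an irreducible module, so it contains every symmetric matrix. ■

## III. Gradient flow dynamics: scalar imbalance

For $B=bI$, the reduction of [1], [3] remains valid with a time-varying matrix:

$$\dot Z=\tfrac12\left(W(t)-ZZ^T\right)Z,\qquad W(t):=2\hat M(t)+bJ. \tag{3}$$

This section describes the restrictions that (3) places on several runs.

### A. Regions of attraction under a schedule

*Theorem 1:* Let Assumption 1 hold and let $B=bI$. For every schedule, there is $K\in\mathbb R^{N\times r}$ such that

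$$\mathcal R^\pm\subseteq\{Z\in\mathcal S_B\mid \pm\det(K^TZ)>0\}.$$

Consequently, for any $k>\binom Nr$ initial conditions in $\mathcal S_B$, some assignment of signs is realized by no schedule.

*Proof:* At a minimizer in $\mathcal S_B$, the top block $X_1$ of $X$ satisfies

$$(X_1X_1^T)^2-bX_1X_1^T=\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2).$$

This determines $X_1X_1^T\succ0$. The minimizers are therefore $Z_\star O$, where $Z_\star$ is a fixed minimizer of positive sign and $O$ is orthogonal.

Let $\Phi(t)$ be the transition matrix of $\frac12W(t)$. By (3), $Z(t)=\Phi(t)Z(0)C(t)$ with $\det C(t)>0$. After the last switching time $T$, we have $WZ_\star=Z_\star Z_\star^TZ_\star$, and so

$$\frac{d}{dt}\det(Z_\star^TZ)=\tfrac12\left(\|Z_\star\|_F^2-\|Z\|_F^2\right)\det(Z_\star^TZ).$$

If $Z(t)\to Z_\star O$, then $\det(Z_\star^TZ(T))$ is nonzero and has the sign of $\det O$. Hence we may take $K=\Phi(T)^TZ_\star$.

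By the Cauchy–Binet formula, $\det(K^TZ)$ is linear in the vector $\mu(Z)$ of maximal minors of $Z$. If $k>\binom Nr$, there is a nontrivial relation $\sum_ic_i\mu(Z_i)=0$. No $K$ then gives run $i$ the sign of $c_i$ for all $i$ with $c_i\neq0$. ■

### B. Joint conservation laws

For scalar $B$, all our vector fields commute with $Z\mapsto ZO$ for orthogonal $O$. They therefore descend to $\mathcal S_B/O(r)$.

*Lemma 3:* Let $B_i=b_iI$ for all $i$. The image of $\mathfrak L$ on $\prod_i\mathcal S_{B_i}/O(r)$ consists of the fields whose $i$th component is $L_{E_i}+V_{A_i}$, where $(E_i,A_i)$ is an arbitrary function of $|b_i|$.

*Proof:* For $B=bI$, expanding the bracket gives

$$[V_A,V_{A'}]=\tfrac{b^2}{4}L_{JA'JA-JAJA'}+\tfrac14Z(GG'-G'G), \tag{4}$$

where $G=Z^TAZ$ and $G'=Z^TA'Z$. The last term vanishes in the quotient, since $GG'-G'G$ is skew-symmetric. By (2) and (4), the fields in the statement form a Lie algebra. It contains every $F_M$, and hence the image of $\mathfrak L$.

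Conversely, the matrices $JA'JA-JAJA'$ span $\mathfrak{so}(m,n)$. By Lemma 2 and (4), the image contains $(b_i^2L_E)_i$ for every $E$. The algebra $\mathfrak{so}(m,n)$ is spanned by its commutators, and the fields in (2) span all $V_A$. Repeated brackets thus yield $(b_i^{2j}L_E)_i$ and $(b_i^{2j}V_A)_i$ for all $j\geq 0$. Polynomial interpolation in $b_i^2$ completes the proof. ■

The resulting laws have a geometric description. Fix $\beta>0$. Attach to a run the subspace $\operatorname{range}Z_i$ if $b_i=\beta$, and the subspace $\ker(Z_i^TJ)$ if $b_i=-\beta$. The field $L_E+V_A$ moves all these subspaces by the same generator $E+\frac\beta2JA$, which ranges over all $N\times N$ matrices. The conservation laws of these runs are thus the local projective invariants of the subspaces.

For $\beta=0$, they are the local invariants of the matrices $P_i=Z_iZ_i^T$ under the simultaneous maps $P\mapsto gPg^T$, $g\in O(m,n)$, and $P\mapsto P(I+AP)^{-1}$. For runs with equal $b_i$, the existence of such laws reflects the classical superposition principle for Riccati equations [13].

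For example, let $r=1$ and $c_{ij}:=Z_i^TJZ_j$. Then

$$\dot c_{ij}=\tfrac12(b_i+b_j)Z_i^TZ_j-\tfrac12\left(\|Z_i\|^2+\|Z_j\|^2\right)c_{ij}. \tag{5}$$

If $b_1=b_2=-b_3=-b_4$, the ratio $c_{13}c_{24}/(c_{14}c_{23})$ is conserved under every schedule.

## IV. Gradient flow dynamics: general case

We first construct elements of $\mathfrak L$ that, at a given state, move one run and no other. This determines all joint conservation laws. We then show that the drift can be overcome on a suitable manifold of minimizers, and use this to select the limit of each run.

### A. Isolating a single run

Call $(v,w)$ an *isotropic pair* if $v,w\in\mathbb R^N$ are linearly independent and $v^TJv=v^TJw=w^TJw=0$. For such a pair, define the following functions of $Z\in\mathcal S_B$:

$$p:=Z^Tv,\qquad q:=Z^Tw,\qquad s:=p^Tp,\qquad \kappa:=p^TBp,$$

$$\Theta:=qp^T-pq^T,\qquad \Lambda:=J(wp^T-vq^T),$$

$$\eta_{v,w}:=s\,(Z\Theta+\Lambda B)-\kappa\Lambda. \tag{6}$$

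*Lemma 4:* For every isotropic pair and every polynomial $f$, the algebra $\mathfrak L$ contains the field whose $i$th component is $f(s(Z_i))\,\eta_{v,w}(Z_i)$.

*Proof:* Write $\eta=\eta_{v,w}$, $h=p^Tq$, $G=pp^T$, and $G'=pq^T+qp^T$. By Lemma 2, $\mathfrak L$ contains

$$\begin{aligned}R&:=2V_{vv^T}=Jvp^TB-ZG,\\ R'&:=2V_{vw^T+wv^T}=J(vq^T+wp^T)B-ZG'.\end{aligned}$$

Along $R$, we have $\dot p=-sp$ and $\dot q=-hp$. Along $R'$, we have $\dot p=-hp-sq$. The derivative of $G'$ along $R$ and that of $G$ along $R'$ both equal $-sG'-2hG$. Therefore

$$[R,R']=-s\Lambda B-RG'+R'G=-s\Lambda B+\kappa\Lambda-sZ\Theta=-\eta.$$

Next, along $R$,

$$\dot s=-2s^2,\qquad\dot\kappa=-2s\kappa,\qquad\dot\Theta=-s\Theta,\qquad\dot\Lambda=-\Lambda G,$$

while $\dot p=-s\Theta p$ along $\eta$. It follows that

$$\begin{aligned}D\eta[R]&=-2s\eta+s\,(R\Theta-sZ\Theta-\Lambda GB)+\kappa\Lambda G,\\ DR[\eta]&=sJvp^T\Theta B-\eta G-sZ(G\Theta-\Theta G).\end{aligned}$$

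Subtracting gives

$$[R,\eta]=-2s\eta+s\left(Jvp^T(B\Theta-\Theta B)+\Lambda(BG-GB)-sZ\Theta\right).$$

The first two terms in the parentheses add up to $\kappa\Lambda-s\Lambda B$. Hence $[R,\eta]=-3s\eta$, and

$$[R,s^j\eta]=-(2j+3)\,s^{j+1}\eta,\qquad j\geq 0.$$

The coefficients do not depend on $B$, so these identities hold for all runs simultaneously. The claim follows by induction on $j$. ■

*Lemma 5:* Let $r\ge2$ and $Z\in\mathcal S_B$. If $B$ is not scalar, the vectors $\eta_{v,w}(Z)$ span the tangent space of $\mathcal S_B$. If $B$ is scalar, they span $\{Z\Omega\mid\Omega^T=-\Omega\}$.

*Proof:* With $H$ from Lemma 1, the pair $(Hp,Hq)$ is isotropic for any independent $p,q\in\mathbb R^r$. Thus all such $p,q$ occur in (6). If $B$ is scalar, then $\eta_{v,w}=sZ\Theta$, which proves the second statement.

In general,

$$\|q\|^2\eta_{v,w}+\|p\|^2\eta_{w,v}=\left(\|p\|^2q^TBq-\|q\|^2p^TBp\right)J(wv^T-vw^T)Z.$$

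If $B$ is not scalar, the scalar factor on the right is not identically zero. Since $n\ge3$, Lemma 1 with two columns and zero imbalance shows that the isotropic pairs form a connected analytic manifold. The factor is therefore nonzero on a dense set of pairs. By continuity, the span contains $J(wv^T-vw^T)Z$ for every pair.

The matrices $J(wv^T-vw^T)$ span a nonzero subspace of $\mathfrak{so}(m,n)$ that is invariant under conjugation by $O(m,n)$. This Lie algebra is simple because $N\ge6$, so the subspace is all of it. Lemma 1 completes the proof. ■

### B. Classification of joint conservation laws

*Theorem 2:* Let $\mathbf Z\in\mathcal Q$ be separated. A tangent vector $(\delta Z_1,\dots,\delta Z_k)$ belongs to $\mathfrak L(\mathbf Z)$ if and only if its components with scalar imbalance $B_i=b_iI$ have the form

$$\delta Z_i=E_iZ_i+V_{A_i}(Z_i)+Z_i\Omega_i,$$

where $(E_i,A_i)$ depends only on $|b_i|$ and $\Omega_i$ is skew-symmetric. The other components are unrestricted.

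In particular, every joint conservation law is locally independent of the runs with non-scalar imbalance. The laws are exactly the local invariants of the transformations in Section III-B, applied independently for each value of $|b_i|$.

*Proof:* For $r=1$, this is Lemma 3. Let $r\ge2$.

Suppose that $s(Z_i)=s(Z_j)$ for all isotropic pairs, with $i\neq j$. Then the quadratic form of $Z_iZ_i^T-Z_jZ_j^T$ vanishes on the cone $v^TJv=0$, so this matrix is a multiple of $J$. Its rank is at most $2r<N$, so it is zero, contrary to separation. By analyticity, $s(Z_1),\dots,s(Z_k)$ are distinct for a dense set of pairs.

For such a pair, choose $f$ in Lemma 4 to be one at $s(Z_i)$ and zero at the other values. This gives

$$(0,\dots,0,\eta_{v,w}(Z_i),0,\dots,0)\in\mathfrak L(\mathbf Z).$$

By continuity, the same holds for all pairs. Lemma 5 now shows that $\mathfrak L(\mathbf Z)$ contains the kernel of the differential of the projection

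$$\mathcal Q\longrightarrow\prod_{i:\,B_i\text{ scalar}}\mathcal S_{B_i}/O(r).$$

Its image under this differential is given by Lemma 3. ■

*Assumption 2:* If $i\ne j$ and both $B_i$ and $B_j$ are scalar, then $B_i\ne\pm B_j$.

This assumption allows any number of runs to share a non-scalar imbalance. Under it, Theorem 2 and Lemma 1 show that $\mathfrak L(\mathbf Z)$ is the whole tangent space at every separated state.

Let $\phi_M^t$ denote the flow of $F_M$ on $\mathcal Q$. We use Krener's theorem [14] in the following form. If $\mathfrak L(\mathbf Z)$ is the whole tangent space, there are matrices $M_1,\dots,M_l$ and times $\bar{\mathbf t}\in(0,\infty)^l$ such that

$$\mathbf t\mapsto\phi_{M_l}^{t_l}\circ\cdots\circ\phi_{M_1}^{t_1}(\mathbf Z)\quad\text{is a submersion into }\mathcal Q\text{ at }\bar{\mathbf t}. \tag{7}$$

In particular, an open set of states is reachable. This does not imply controllability. For $r=1$, equation (5) shows that $|c_{ij}|$ decreases under every schedule whenever it exceeds $|b_i+b_j|/2$. Prescribing the limits therefore requires a further argument.

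### C. Motion along a manifold of minimizers

We need a standard fact about normally attracting equilibria [15]. Let $\mathcal M$ be a manifold of equilibria of a smooth vector field. Suppose that at each of its points the linearization has $\dim\mathcal M$ zero eigenvalues and all others have negative real part. Then the points that converge to a point of $\mathcal M$ form an open set. On this set, the limit map is a smooth submersion onto $\mathcal M$, and the flow converges to it locally uniformly.

Let $\mathsf I:=[\,I_n\ \ 0\,]^T\in\mathbb R^{m\times n}$. Call $M$ *regular* if $\sigma_r(M)>\sigma_{r+1}(M)$ or if $M=\sigma\mathsf I$ with $\sigma>0$.

*Lemma 6:* For regular $M$, the minimizers of (P) form a normally attracting manifold in $\mathbb R^{N\times r}$. It meets each $\mathcal S_B$ transversally in a compact set.

*Proof:* By the Eckart–Young theorem, the minimizers form a manifold of dimension $r^2$ in the first case and $r^2+r(n-r)$ in the second. At a given minimizer, choose singular vector coordinates in which $M=\operatorname{diag}(\Sigma_1,\Sigma_2)$, the top blocks satisfy $X_1Y_1^T=\Sigma_1$, and the lower blocks $X_2,Y_2$ vanish. With $C=\delta X_2Y_1^T$ and $C'=\delta Y_2X_1^T$, the Hessian form is

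$$\|\delta X_1Y_1^T+X_1\delta Y_1^T\|_F^2+\|C\|_F^2+\|C'\|_F^2-2\langle\Sigma_2,C\Sigma_1^{-1}C'^T\rangle.$$

It is positive semidefinite, with nullity $r^2$ in the first case and $r^2+r(n-r)$ in the second. This proves normal attraction.

For symmetric $S$, the curve of minimizers $(Xe^{tS},Ye^{-tS})$ changes the imbalance at the initial rate $SZ^TZ+Z^TZS$. This can be any symmetric matrix, which gives transversality. Compactness follows from

$$\|X^TX\|_F^2=\|XY^T\|_F^2+\langle B,X^TX\rangle$$

and $Y^TY=X^TX-B$. ■

Let $\mathcal N(M)\subset\mathcal Q$ be the compact manifold on which every run is at a minimizer, and let $\pi_M$ be the limit map onto it. A *move* is either a flow $\phi_M^t$ with $t>0$, or a limit map $\pi_M$ with $M$ regular. We write $\mathbf Z\rightsquigarrow\mathbf Z'$ if a finite composition of moves takes $\mathbf Z$ to $\mathbf Z'$. The limit maps will eventually be replaced by flows of finite duration.

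After multiplying each run on the right by a constant orthogonal matrix, we may assume that all $B_i$ are diagonal. Fix $\sigma>0$ and put $\mathcal N:=\mathcal N(\sigma\mathsf I)$ and $\pi:=\pi_{\sigma\mathsf I}$. The $i$th factor of $\mathcal N$ consists of the points

$$X_i=\mathsf IU_iD_i,\qquad Y_i=\sigma U_iD_i^{-1},\qquad U_i\in\mathbb R^{n\times r},\quad U_i^TU_i=I, \tag{8}$$

where $D_i$ is the positive diagonal solution of $D_i^2-\sigma^2D_i^{-2}=B_i$. Each factor is a Stiefel manifold, which is connected because $r<n$.

The set $\mathcal N^\circ$ of separated states in $\mathcal N$ is open, dense, and connected under Assumption 2. For $r=1$, it is all of $\mathcal N$, since the imbalances are distinct. For $r\ge2$, its complement lies in the submanifolds $\{U_iU_i^T=U_jU_j^T\}$, which have codimension $r(n-r)\ge2$.

The next lemma shows that a short excursion from $\mathcal N$ can be undone, in forward time, to any order. Let $\mathcal G$ be the set of families of maps $\Psi_\varepsilon:\mathcal N\to\mathcal N$ obtained by composing finitely many copies of $\pi$ and flows $\phi_{M_a}^{\varepsilon t_a}$, with $\pi$ applied last. Here $M_a$ and $t_a>0$ are fixed. Each family is smooth in $\varepsilon$ and equals the identity at $\varepsilon=0$. For small $\varepsilon$, it consists of diffeomorphisms of $\mathcal N$.

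*Lemma 7:* For every $\Phi\in\mathcal G$ and $j\ge1$, there is $\Psi\in\mathcal G$ such that $\Psi_\varepsilon\circ\Phi_\varepsilon=\mathrm{id}+O(\varepsilon^j)$.

*Proof:* For $j=1$, take $\Psi=\pi$. Suppose that

$$\Xi_\varepsilon:=\Psi_\varepsilon\circ\Phi_\varepsilon=\mathrm{id}+\varepsilon^j\xi+O(\varepsilon^{j+1}).$$

Moves act on each run separately, so $\xi=(\xi_1(U_1),\dots,\xi_k(U_k))$, where each $\xi_i$ is a vector field on the Stiefel manifold.

Let $g\in O(n)$ act on $Y$ and on the first $n$ rows of $X$. This action commutes with $\pi$, and it acts on (8) by $U_i\mapsto gU_i$. The family $g\Xi_\varepsilon g^{-1}$ belongs to $\mathcal G$, since it is obtained by replacing each $M_a$ with $\operatorname{diag}(g,I)M_ag^T$. Its coefficient of $\varepsilon^j$ is the push-forward $g_*\xi$. By the chain rule, this coefficient depends polynomially on the matrices in the composition. Hence the fields $g_*\xi$ span a finite-dimensional space.

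We claim that their Haar average $\bar\xi$ is zero. Since $B_i$ is diagonal, all moves commute with $Z_i\mapsto Z_iS$ for diagonal sign matrices $S$. Thus $\bar\xi_i$ is equivariant under $U\mapsto gUS$. At $U=[\,I\ \ 0\,]^T$, let its upper and lower blocks be $\Omega=-\Omega^T$ and $C$. The choices $g=\operatorname{diag}(S,\pm I)$ fix this point, so

$$\Omega=S\Omega S,\qquad C=\pm CS$$

for all $S$ and both signs. Hence $\Omega=0$ and $C=0$. Transitivity of $O(n)$ gives $\bar\xi_i=0$.

It follows that zero is in the relative interior of the convex hull of $\{g_*\xi\}$. Otherwise, some linear functional would be nonnegative and not identically zero on this set while having zero average. Therefore

$$-\xi=\sum_\nu c_\nu\,(g_\nu)_*\xi$$

for finitely many $g_\nu\in O(n)$ and $c_\nu>0$. Following $\Xi_\varepsilon$ by the maps $g_\nu\,\Xi_{c_\nu^{1/j}\varepsilon}\,g_\nu^{-1}$ cancels the term of order $\varepsilon^j$. This completes the induction. ■

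*Lemma 8:* Let Assumption 2 hold and let $\mathbf Z\in\mathcal N^\circ$. There is a composition of moves $\Gamma_{\mathbf t}$, depending on a vector $\mathbf t$ of positive durations, and a value $\mathbf t_0$ such that

1. $\Gamma_{\mathbf t_0}(\mathbf Z)=\mathbf Z$;
2. $\mathbf t\mapsto\Gamma_{\mathbf t}(\mathbf Z)$ is a submersion into $\mathcal N$ at $\mathbf t_0$.

Moreover, $\mathbf Z\rightsquigarrow\mathbf Z'$ for every $\mathbf Z'\in\mathcal N^\circ$.

*Proof:* Take the matrices and times in (7). For small $\mathbf t$, let

$$\Phi_{\mathbf t}:=\pi\circ\phi_{M_l}^{t_l}\circ\cdots\circ\phi_{M_1}^{t_1}.$$

Choose a Jacobian minor of order $\dim\mathcal Q$ of the map in (7) that is nonzero at $\bar{\mathbf t}$. Its value at $\varepsilon\bar{\mathbf t}$ is analytic in $\varepsilon\in[0,1]$, so it vanishes to at most finite order at zero. Since $\pi$ is a submersion, there are $a\ge1$ and $c>0$ with the following property. For small $\varepsilon>0$, the differential of $\mathbf t\mapsto\Phi_{\mathbf t}(\mathbf Z)$ at $\varepsilon\bar{\mathbf t}$ is onto, with least singular value at least $c\varepsilon^a$.

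The second derivatives are bounded near $\mathbf t=0$. By the inverse function theorem, every point of $\mathcal N$ within distance $c'\varepsilon^{2a}$ of $\Phi_{\varepsilon\bar{\mathbf t}}(\mathbf Z)$ is attained at some positive $\mathbf t$ where the map is a submersion. Here $c'>0$ is independent of $\varepsilon$.

Apply Lemma 7 to the family $\Phi_{\varepsilon\bar{\mathbf t}}$ with $j>2a$. Then

$$\Psi_\varepsilon^{-1}(\mathbf Z)=\Phi_{\varepsilon\bar{\mathbf t}}(\mathbf Z)+O(\varepsilon^j).$$

For a sufficiently small fixed $\varepsilon$, this point is attained at such a value $\mathbf t_0$. The family $\Gamma_{\mathbf t}:=\Psi_\varepsilon\circ\Phi_{\mathbf t}$ has both required properties.

By the implicit function theorem, $\Gamma_{\mathbf t}(\mathbf Z')=\mathbf Z''$ can be solved for $\mathbf t$ whenever $\mathbf Z',\mathbf Z''\in\mathcal N$ are close to $\mathbf Z$. The classes of mutual reachability in $\mathcal N^\circ$ are therefore open. Since $\mathcal N^\circ$ is connected, there is only one class. ■

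### D. Independent selection of the minimizers

We now enter $\mathcal N$, rearrange the runs on it, and deform $\sigma\mathsf I$ into $M^\star$.

*Theorem 3:* Let Assumptions 1 and 2 hold, and let the initial state $\mathbf Z^0\in\mathcal Q$ be separated. For each $i$, let $Z_i^\star\in\mathcal S_{B_i}$ be any global minimizer of (P) for $M^\star$. There is a schedule with final value $M^\star$ under which

$$\lim_{t\to\infty}Z_i(t)=Z_i^\star,\qquad i=1,\dots,k.$$

*Proof:* We proceed in three steps.

*Step 1: Entering $\mathcal N^\circ$.* By (7), an open subset of $\mathcal Q$ is reachable from $\mathbf Z^0$. The matrix $\bar Y:=(\mathsf I^TX+Y)/2$ has rank $r$ at the point (1), and hence on a dense subset of each $\mathcal S_{B_i}$. Choose a state in this reachable open set at which every $\bar Y_i$ has rank $r$. As $\rho\to\infty$,

$$e^{-\rho}e^{\rho\hat{\mathsf I}}Z_i\;\longrightarrow\;\begin{bmatrix}\mathsf I\bar Y_i\\ \bar Y_i\end{bmatrix}.$$

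Starting from this limit, the flow for $M=\mathsf I$ reduces to $\dot Y=Y(I-Y^TY)$ and converges to a minimizer. By Lemma 6, the same is true starting from $e^{-\rho}e^{\rho\hat{\mathsf I}}Z_i$ for a large fixed $\rho$.

Set $\sigma:=e^{2\rho}$. The scaling $(Z,M,t)\mapsto(\sqrt\sigma Z,\sigma M,t/\sigma)$ preserves (GD), so $(e^{\rho\hat{\mathsf I}}Z_i)_i$ lies in the domain of $\pi=\pi_{\sigma\mathsf I}$.

As $\lambda\to\infty$, the flow $\phi_{\lambda\mathsf I}^{\rho/\lambda}$ converges locally uniformly to multiplication by $e^{\rho\hat{\mathsf I}}$. Flows are open maps, so a nonempty open subset of the domain of $\pi$ is reachable. Its image under $\pi$ is open and therefore meets $\mathcal N^\circ$. By Lemma 8,

$$\mathbf Z^0\rightsquigarrow\mathbf Z\quad\text{for every }\mathbf Z\in\mathcal N^\circ. \tag{9}$$

*Step 2: Deforming the matrix.* For $\tau\in[0,1]$, the $m\times n$ matrices

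$$M_{[\tau]}:=(1-\tau)\,\sigma\operatorname{diag}(I_r,0)+\tau M^\star$$

have a gap after the $r$th singular value. By Lemma 6, the sets $\mathcal N(M_{[\tau]})$ form a smooth family of compact manifolds. The limit maps depend smoothly on $\tau$, as is seen by adding the equation $\dot\tau=0$ to the dynamics. The restriction

$$\pi_{M_{[\tau']}}:\ \mathcal N(M_{[\tau]})\to\mathcal N(M_{[\tau']})$$

is the identity for $\tau'=\tau$. By compactness, it is a diffeomorphism whenever $|\tau'-\tau|$ is below a fixed threshold.

Choose a sufficiently fine partition of $[0,1]$. Let $\Upsilon$ be the composition of the corresponding limit maps, beginning with $\pi_{M_{[0]}}$ and ending with $\pi_{M^\star}$. It maps $\mathcal N(M_{[0]})\subset\mathcal N$ diffeomorphically onto $\mathcal N(M^\star)$. Its restriction to $\mathcal N$ is thus a submersion near $\mathcal N(M_{[0]})$.

Consider the fiber of this submersion over $\mathbf Z^\star=(Z_1^\star,\dots,Z_k^\star)$. It is complementary to $\mathcal N(M_{[0]})$ where they meet. By (8), $\mathcal N(M_{[0]})$ is itself a fiber of the projection

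$$\mathbf Z\mapsto(U_1U_1^T,\dots,U_kU_k^T).$$

Near the meeting point, the fiber over $\mathbf Z^\star$ therefore projects onto an open set of such tuples. In particular, it contains a state with pairwise distinct $U_iU_i^T$. We obtain $\mathbf Z\in\mathcal N^\circ$ such that $\Upsilon(\mathbf Z)=\mathbf Z^\star$ and $\Upsilon|_{\mathcal N}$ is a submersion at $\mathbf Z$.

*Step 3: Making the durations finite.* Compose the moves in (9), the family $\Gamma_{\mathbf t}$ of Lemma 8 at $\mathbf Z$, and $\Upsilon$. Applied to $\mathbf Z^0$, this gives a map from the durations $\mathbf t$ into $\mathcal N(M^\star)$. It takes the value $\mathbf Z^\star$ at $\mathbf t_0$ and is a submersion there. Restrict it to a small closed disk centered at $\mathbf t_0$, of dimension $\dim\mathcal N(M^\star)$, on which it is an embedding.

Replace every limit map $\pi_M$ except the last by $\phi_M^T$. As $T\to\infty$, the resulting continuous maps into $\mathcal N(M^\star)$ converge uniformly on the disk. By Brouwer's fixed point theorem, they attain $\mathbf Z^\star$ for large $T$. The corresponding flows form a schedule, and the remaining map $\pi_{M^\star}$ is its limit as $t\to\infty$. ■

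Recall that a family of sets has infinite Vapnik–Chervonenkis (VC) dimension if it cuts out all subsets of arbitrarily large finite sets. Theorems 1 and 3 give the following dichotomy.

*Corollary 1:* Fix $M^\star$ satisfying Assumption 1. The family of regions of attraction $\mathcal R^+\subset\mathcal S_B$, taken over all schedules with final value $M^\star$, has finite VC dimension if and only if $B$ is scalar.

The hypotheses of Theorem 3 on the runs hold almost surely for independent initializations drawn from a density on $\mathbb R^{N\times r}$. This includes the rank-one problem of [1], where the imbalances almost surely have distinct magnitudes. A hyperplane decides the outcome on each invariant manifold, yet all $2^k$ outcomes of $k$ random runs are produced by suitable schedules.

## V. Concluding remarks

Runs that see the same data are tied together by conservation laws when enough of them have scalar imbalances of equal magnitude. These laws come from the reduction to the symmetric problem, and at separated states there are no others. When no two runs have such imbalances, one schedule selects the limit of every run, however many runs there are. Thus the hyperplane of [1] survives every change in the data, while an arbitrarily small non-scalar perturbation of the imbalance allows every finite separated set to be labeled at will.

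Theorem 3 is an existence result. The schedule depends on the initial conditions, and we have not bounded its duration, its magnitude, or its number of switches. We have also not characterized all attainable outcomes when Assumption 2 fails, or treated widths $r\ge\min(m,n)$.
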